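# The Limits of Horizonless Minimax Coding for Memoryless Sources over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) distribution minimizes the worst-case regret for memoryless sources, but it must be given the sample size $n$. Jääsaari showed that when the alphabet size $m$ is large compared to $n$, the best symmetric Dirichlet prior has hyperparameter $1/3$. This mixture does not use $n$, and for $1\ll n\ll m$ its worst-case regret exceeds that of NML by about $n^3/(6m^2)$. We determine how far this excess can be reduced without knowing $n$, for sample sizes $o(m^{3/4})$.

No strategy can improve on the 1/3-mixture at a sample size $n\le m+1$ without doing worse at a smaller one. For $3\le N=o(\sqrt m)$, the mixture also asymptotically minimizes the largest excess over $n\le N$.

Longer sequences allow an improvement in order. We construct a prior, depending only on $m$, whose excess is at most $(1+o(1))\,n^2/\sqrt{8m^3}$ for all $n=o(m^{3/4})$. The constant is sharp: if $\sqrt m\ll N\ll m^{3/4}$, every strategy has excess at least $(1-\varepsilon)n^2/\sqrt{8m^3}$ at some $n\in[N/K_\varepsilon,N]$. Consequently, as $m\to\infty$, the excess can vanish simultaneously for all $n\le N$ if and only if $N=o(m^{3/4})$. For the 1/3-mixture the condition is $N=o(m^{2/3})$.

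## 1 Introduction

A compressor that reads a stream has to assign probabilities to the next symbol before it learns how long the stream will be. The same holds for a predictor that may be evaluated at any time. We call such a strategy *horizonless*. We would like its code-length to be nearly optimal wherever the sequence ends.

For memoryless sources and a known sample size $n$, the smallest worst-case regret is attained by Shtarkov's NML distribution [13]. The NML distributions for different $n$ are not marginals of a single process, so a horizonless strategy has to pay more at some sample sizes. We call this additional cost the *excess regret*. Watanabe and Roos [16] proved that on a fixed alphabet it cannot tend to zero as $n$ grows.

Large alphabets behave differently. Jääsaari [6], and subsequently Jääsaari, Leppä-aho, Silander and Roos [7], proved that the minimax symmetric Dirichlet hyperparameter is exactly $1/3$ when $n>2$ and $m>\frac52n+\frac4{n-2}+\frac32$. Within this family, knowing $n$ therefore brings no benefit. A comparison with the expansion of Szpankowski and Weinberger [14] shows that the excess regret of the 1/3-mixture is $\mathcal O(n^3/m^2)$ for $n=o(m)$ [6, Theorem 16]. So one horizonless rule is asymptotically minimax for all $n=o(m^{2/3})$ at once.

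In this paper we ask whether any other horizonless strategy, Bayesian or not, does better. Our contributions are the following.

- We prove that the worst-case regrets of the 1/3-mixture at the sample sizes $n\le m+1$ are Pareto optimal among all horizonless strategies. This holds exactly, for every $m$ (Theorem 5).
- We construct a horizonless Bayes mixture with excess regret at most $(1+o(1))\,n^2/\sqrt{8m^3}$ for all $n=o(m^{3/4})$. Its prior is a Dirichlet distribution with hyperparameter $5/11$ on a random subset of about four fifths of the alphabet. The size of the subset takes one of two values (Theorem 7).
- For large $m$ and $N\le m^{3/4}$, we describe all attainable sequences of excess regrets at $n\le N$ by an explicit optimal stopping problem, with additive error $\mathcal O(N^2/m^2+N^4/m^3)$ (Theorem 9).
- We prove that no horizonless strategy can lower the constant $1/\sqrt8$ throughout a sufficiently long range of sample sizes with $\sqrt m\ll n\ll m^{3/4}$ (Theorem 10).
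- We show that, as $m\to\infty$, asymptotic minimaxity for all $n\le N$ is possible if and only if $N=o(m^{3/4})$. For $3\le N\le m^{3/4}$, the 1/3-mixture asymptotically minimizes the largest excess regret if and only if $N=o(\sqrt m)$ (Theorem 11).

Section 2 collects the definitions and tools. Section 3 treats the 1/3-mixture and the new mixture. Section 4 reviews related work and proves the matching lower bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

Logarithms are natural, $0^0=1$, and $m\ge2$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute. The phrase "for large $m$" means that $m$ exceeds an absolute constant. Throughout, we write

$$v_n=\frac{2n(n-1)}m,\qquad \eta_n=\frac{n^2}{m^2}+\frac{n^4}{m^3}.$$

### 2.1 Horizonless strategies

Let $x^n$ be a sequence over $\{1,\dots,m\}$ with counts $n_1,\dots,n_m$. Its maximized likelihood over memoryless sources is $w(x^n)/n^n$, where $w(x^n)=\prod_jn_j^{n_j}$. The NML distribution is

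$$p_{\rm NML}(x^n)=\frac{w(x^n)}{W_n},\qquad W_n=\sum_{x^n}w(x^n),$$

and the minimax regret is $\log(W_n/n^n)$.

A *horizonless strategy* $q$ specifies a conditional distribution $q(\cdot\mid x^t)$ for every finite sequence $x^t$. It assigns to $x^n$ the product $q(x^n)$ of these conditional probabilities. Its *excess regret* at sample size $n$ is its worst-case regret minus the minimax regret:

$$\Delta_n(q)=\max_{x^n}\log\frac{p_{\rm NML}(x^n)}{q(x^n)}\ \ge 0 .$$

A strategy may depend on $m$. In our lower bounds it may also depend on an upper limit $N$ for the sample size. Since $\Delta_n(q)$ can be made zero at any one chosen $n$, a lower bound has to involve several sample sizes. We define

$$\Delta^*(N)=\inf_q\max_{1\le n\le N}\Delta_n(q),$$

which is nondecreasing in $N$.

All our lower bounds use the following form of optional stopping.

**Lemma 1.** *Let $X_1,X_2,\dots$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $X_{t+1}$ has distribution $p(\cdot\mid X^t)$ given $\mathcal F_t$. For every bounded stopping time $\tau\ge1$ and every strategy $q$,*

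$$\mathbb E\left[\frac{p_{\rm NML}(X^\tau)}{p(X^\tau)}e^{-\Delta_\tau(q)}\right]\le1
\qquad\text{and}\qquad
\mathbb E\,\Delta_\tau(q)\ge\mathbb E\log\frac{p_{\rm NML}(X^\tau)}{p(X^\tau)}.$$

*Proof.* The quantity in brackets is at most $q(X^\tau)/p(X^\tau)$. The process $q(X^t)/p(X^t)$ is a nonnegative supermartingale starting from $1$, which gives the first inequality. The second follows from the first by Jensen's inequality. □

### 2.2 Normalized maximum likelihood

Appending a symbol whose count is $k$ multiplies $w$ by $\beta(k)=(k+1)^{k+1}/k^k$. We have $\beta(k)\ge k+1$, and the values for $k=0,1,2,3$ are $1$, $4$, $27/4$ and $256/27$.

**Lemma 2.** *For integers $k\ge1$ we have $\beta(k)\le(11k+5)/4\le3k+1$. The first inequality is an equality for $k=1,2$, and the second for $k=1$.*

*Proof.* The second inequality is immediate, and the first is checked directly for $k\le3$. By concavity,

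$$\log\beta(k)=1+\int_k^{k+1}\log u\,du\le1+\log(k+\tfrac12).$$

The inequality $e(k+\frac12)\le(11k+5)/4$ holds at $k=4$. It then holds for all larger $k$ because $e<11/4$. □

Define

$$e_n=\sum_{t=0}^{n-1}\log(m+3t)-\log W_n .$$

We will see in Section 3.1 that this is the excess regret of the 1/3-mixture when $n\le 2m$.

**Lemma 3.** *The sequence $e_n$ is nonnegative and nondecreasing. For $n\le m/6$,*

$$e_n=\frac{n(n-1)(n-2)}{6m^2}+\mathcal O\!\left(\frac{n^4}{m^3}\right),\tag{1}$$

$$\log W_n=n\log m+\frac{3n(n-1)}{2m}-\frac{5n^3}{3m^2}+\mathcal O(\eta_n).\tag{2}$$

*Proof.* Let $\pi_t(k)$ be the probability that the symbol $1$ has count $k$ under the NML distribution of length $t$. Put $\gamma(k)=3k+1-\beta(k)$. Then $\gamma(0)=\gamma(1)=0$, $\gamma(2)=1/4$ and $0\le\gamma(k)\le3k$. Summing over the last symbol gives $W_{t+1}=\sum_{x^t}w(x^t)\sum_j\beta(n_j)$, so

$$\frac{W_{t+1}}{W_t}=m+3t-m\sum_{k\ge2}\gamma(k)\pi_t(k)\ \in\ [m,\,m+3t].\tag{3}$$

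Since $e_0=0$, the first claim follows.

By choosing the positions of the symbol $1$, we obtain

$$\pi_t(k)=\binom tk k^k\,\frac{W_{t-k}}{W_t}\,\pi_{t-k}(0)\le\left(\frac{et}m\right)^k.$$

For $t\le m/6$, the terms with $k\ge3$ therefore contribute $\mathcal O(t^3/m^2)$ to (3). Symmetry and Markov's inequality give $\pi_{t-2}(0)\ge1-t/m$. Together with the bounds in (3), this yields $\pi_t(2)=2t(t-1)m^{-2}(1+\mathcal O(t/m))$. Hence

$$e_{t+1}-e_t=\frac{t(t-1)}{2m^2}+\mathcal O\!\left(\frac{t^3}{m^3}\right),$$

and summation proves (1). Expanding $\log(1+3t/m)$ to second order in the definition of $e_n$ then proves (2). □

### 2.3 A square-root boundary

Let $B$ be a standard Brownian motion. For a bounded stopping time $T$ we have $\mathbb EB_T^2=\mathbb ET$, and hence

$$\mathbb E[\sqrt T\,B_T]=\mathbb ET-\tfrac12\,\mathbb E(B_T-\sqrt T)^2.\tag{4}$$

We need a stopping time for which the last term is negligible. The infinite-mean argument in the next proof is classical; compare [3, 12].

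**Lemma 4.** *Let $T_\infty=\inf\{u\ge1:B_u\le\sqrt u\}$. For every $\varepsilon>0$ there is an $L>1$ such that $T=\min\{T_\infty,L\}$ satisfies $\mathbb E[\sqrt T B_T]>(1-\varepsilon)\mathbb ET$.*

*Proof.* Let $H=\{B_1>1\}$. By optional stopping, for every $L>1$,

$$\mathbb E[B_T^2-T;H]=\mathbb E[B_1^2-1;H]=:c_0\in(0,1).$$

On $H$ we have $B_T\ge\sqrt T$, so $(B_T-\sqrt T)^2\le B_T^2-T$. Outside $H$ we have $T=1$. Thus

$$\mathbb E(B_T-\sqrt T)^2\le c_0+\mathbb E(B_1-1)^2<3.$$

By (4), it suffices to show that $\mathbb ET\to\infty$ as $L\to\infty$. Otherwise $\mathbb ET_\infty<\infty$, and $B_T\to B_{T_\infty}$ in $L^2$. This would give $c_0=\mathbb E[B_{T_\infty}^2-T_\infty;H]=0$, a contradiction. □

We also use the Donsker–Prokhorov invariance principle [9]. Consider a sequence of partial-sum processes on $[0,L]$ with independent centered summands, bounded in absolute value by constants that tend to zero. If the variance at each time $u$ tends to $u$, then the processes converge weakly to $B$.

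## 3 Mixture codes

In this section we first show that the 1/3-mixture cannot be improved at all sample sizes at once. We then construct a mixture that gives up a little at small sample sizes and gains much more at larger ones.

### 3.1 The 1/3-mixture

The Bayes mixture with the $\mathrm{Dir}(1/3,\dots,1/3)$ prior predicts a symbol of count $k$ with probability $(3k+1)/(m+3t)$ after $t$ observations. Therefore

$$p_{B,1/3}(x^n)=\frac{\prod_j\prod_{k<n_j}(3k+1)}{\prod_{t<n}(m+3t)}.$$

By Lemma 2,

$$\log\frac{p_{\rm NML}(x^n)}{p_{B,1/3}(x^n)}\le e_n,\quad\text{with equality if no count exceeds }2.\tag{5}$$

This equalizing property is Lemma 11 of [6]. It shows that $\Delta_n(p_{B,1/3})=e_n$ for $n\le2m$. By (1), the excess regret vanishes uniformly over $n\le N$ as $m\to\infty$ if and only if $N=o(m^{2/3})$.

The other standard horizonless rule, sequential NML [11], does no better. It predicts proportionally to $\beta(n_j)$. Its normalizer after $t$ observations is at most $m+3t$, with equality when they are distinct. So its excess regret is also $e_n$ for $n\le m+1$.

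The next theorem turns (5) into a lower bound for every strategy.

**Theorem 5.** *Let $1\le N\le m+1$ and let $q$ be a horizonless strategy.*

1. *If $\Delta_n(q)\le e_n$ for all $n<N$, then $\Delta_N(q)\ge e_N$.*
2. *In every case, $\max_{n\le N}\Delta_n(q)\ge(1-2N^2/m)\,e_N$.*

*Proof.* Generate the sequence from $p_{B,1/3}$. Let $\tau$ be the first time at which a symbol is repeated, or $N$ if that is earlier. No count in $X^\tau$ exceeds $2$, so (5) and Lemma 1 give

$$\mathbb E\exp\big(e_\tau-\Delta_\tau(q)\big)\le1,\qquad \mathbb E\,\Delta_\tau(q)\ge\mathbb E\,e_\tau\ge e_N\,\mathbb P(\tau=N).$$

Under the hypothesis of part 1, the exponential is at least $1$ when $\tau<N$. Since $N-1\le m$, the event $\tau=N$ has positive probability. Hence $\exp(e_N-\Delta_N(q))\le1$, which proves part 1.

After $t$ distinct symbols, the probability of a repeat is $4t/(m+3t)\le4t/m$. Thus $\mathbb P(\tau<N)\le2N^2/m$, which proves part 2. □

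### 3.2 Sparse mixtures

Choose a uniformly random subset of $s$ symbols, and place a symmetric Dirichlet prior with hyperparameter $\alpha$ on that subset. Priors of this form are known from estimation and coding with an unknown sub-alphabet [4, 15]. After $t$ observations containing $d$ distinct symbols, the predictive probabilities are

$$\frac{k+\alpha}{t+s\alpha}\quad\text{for a symbol of count }k\ge1,\qquad
\frac{s-d}{m-d}\cdot\frac{\alpha}{t+s\alpha}\quad\text{for an unseen symbol.}\tag{6}$$

We use the second parameter to match one more value of $\beta$. When $d\ll m$, the weights of the counts $0,1,2$ are approximately in the ratio $\alpha s/m:1+\alpha:2+\alpha$. This equals $1:4:27/4$ precisely when $\alpha=5/11$ and $s/m=4/5$.

Accordingly, we let $p_y$ be the mixture with

$$\alpha=\frac5{11},\qquad s=\left\lceil\frac{4m}{5y}\right\rceil.$$

The parameter $y$ scales the rate at which symbols are repeated.

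Put $a_0=a_1=1$ and $a_k=\prod_{i=1}^{k-1}(11i+5)/4$, and define

$$G(x^n)=\sum_{j=1}^m\log\frac{a_{n_j}}{n_j^{n_j}}.$$

By Lemma 2 and the bound $\beta(i)\ge i+1$, the ratio $a_k/k^k$ is nondecreasing, equals $1$ for $k\le3$, and is at most $3^k$. In particular, $G$ is nonnegative and does not decrease when symbols are appended.

We call $D=n-d$ the *number of repeats* in $x^n$.

**Lemma 6.** *Let $m$ be large, $1\le n\le m/6$ and $0.9\le y\le1.1$. For every $x^n$ with $D$ repeats,*

$$\log\frac{p_y(x^n)}{p_{\rm NML}(x^n)}=G(x^n)+\ell(y)+\mathcal O\!\left(\frac{D^2}m+\eta_n\right),$$

*where*

$$\ell(y)=D\log y-(y-1)v_n+\Big(y^2-\frac32\Big)\frac{n^3}{m^2}+\Big(\frac{5y}4-1\Big)\frac{Dn}m.$$

*In particular,*

$$\log\frac{p_{\rm NML}(x^n)}{p_1(x^n)}=\frac n{4m}(v_n-D)-G(x^n)+\mathcal O\!\left(\frac{D^2}m+\eta_n\right).\tag{7}$$

*Proof.* Let $\tilde y=4m/(5s)$, so that $\tilde y\le y$ and $\tilde y=y+\mathcal O(1/m)$. Multiplying the probabilities (6) gives the exact formula

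$$p_y(x^n)=\frac{\tilde y^{\,D}\prod_ja_{n_j}}{m^n}\ \prod_{i<d}\frac{1-5\tilde yi/(4m)}{1-i/m}\ \prod_{i<n}\frac1{1+11\tilde yi/(4m)}.\tag{8}$$

Let $g(u)=\log(1-5\tilde yu/4)-\log(1-u)$. For $0\le u\le1/6$,

$$g(u)-\log\Big(1+\frac{11\tilde yu}4\Big)=-(4\tilde y-1)u+\Big(3\tilde y^2+\frac12\Big)u^2+\mathcal O(u^3).$$

Summing over $u=i/m$ with $i<n$ gives

$$-(4\tilde y-1)\frac{n(n-1)}{2m}+\Big(\tilde y^2+\frac16\Big)\frac{n^3}{m^2}+\mathcal O(\eta_n).$$

The middle product in (8) runs only over $i<d$, so we must add the correction

$$-\sum_{i=d}^{n-1}g(i/m)=\Big(\frac{5\tilde y}4-1\Big)\frac{Dn}m+\mathcal O\!\left(\frac{D^2}m+\frac{Dn^2}{m^2}\right).$$

Here $Dn^2/m^2\le D^2/m+n^4/m^3$. Combining these expressions with (2) proves the expansion with $\ell(\tilde y)$ in place of $\ell(y)$.

We have $\ell'=\mathcal O(D+n^2/m)$, and $D\le D^2$ because $D$ is an integer. So the difference $\ell(\tilde y)-\ell(y)$ is absorbed by the error term. Finally,

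$$\ell(1)=\frac n{4m}(D-v_n)-\frac{n^2}{2m^2},$$

which gives (7). □

Equation (7) identifies how NML depends on the horizon. Up to small terms, it reweights the fixed process $p_1$ by a factor $e^{-n/(4m)}$ for each repeat. A horizonless strategy has to cover all these reweightings at once.

### 3.3 An average of two sparse mixtures

For $m\ge13$, define

$$q^*=\frac12\big(p_{e^{\sigma}}+p_{e^{-\sigma}}\big),\qquad \sigma=(32m)^{-1/4}.$$

Both support sizes are at most $m$, so $q^*$ is a Bayes mixture whose prior depends only on $m$. Given the counts, its predictive probability for a symbol takes a constant number of arithmetic operations, using (6) and the two posterior weights.

Averaging the two components produces a hyperbolic cosine of the centered number of repeats. This convex gain offsets the linear term in (7). The device is a two-point case of the method of mixtures [10].

**Theorem 7.** *There is an absolute constant $c>0$ such that, for large $m$ and all $1\le n\le cm^{3/4}$,*

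$$\Delta_n(q^*)\le\left(1+\mathcal O\Big(\frac1{\sqrt m}+\frac n{m^{3/4}}\Big)\right)\frac{n^2}{\sqrt{8m^3}}.$$

*Proof.* Put $\delta=m^{-1/2}+nm^{-3/4}$ and $\lambda=n/(4m\sigma)$. We can make $\delta$ as small as needed by taking $c$ small and $m$ large. The choice of $\sigma$ gives

$$\lambda^2=\frac{n^2}{\sqrt{8m^3}},\qquad \sigma^2v_n\le\lambda^2,\qquad \frac{\sigma n^3}{m^2}=2\lambda^3.$$

Moreover, $\lambda$, $\sigma^2$, $1/(\sigma^2m)$ and $n/m$ are all $\mathcal O(\delta)$, and $\eta_n=\mathcal O(\delta\lambda^2)$.

Fix a sequence $x^n$ and let $M=D-v_n$. Then $|M|\le n$ and $D^2/m\le2M^2/m+\mathcal O(\eta_n)$. Write

$$\bar\ell=\frac{\ell(e^\sigma)+\ell(e^{-\sigma})}2,\qquad z=\frac{\ell(e^\sigma)-\ell(e^{-\sigma})}2.$$

Since $G\ge0$, Lemma 6 gives

$$\log\frac{q^*(x^n)}{p_{\rm NML}(x^n)}\ge\bar\ell+\log\cosh z-\mathcal O\!\left(\frac{M^2}m+\delta\lambda^2\right).\tag{9}$$

We bound the terms of (9) in turn. Using $\cosh\ge1$ in the last two terms of $\ell$, we have

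$$\bar\ell\ge\ell(1)-(\cosh\sigma-1)v_n\ge\lambda\sigma M-\frac{\lambda^2}2-\mathcal O(\delta\lambda^2).\tag{10}$$

Next, using $D\le|M|+v_n$,

$$z=\sigma D-v_n\sinh\sigma+\frac{n^3}{m^2}\sinh2\sigma+\frac{5Dn}{4m}\sinh\sigma=\sigma M+\mathcal O(\delta\sigma|M|+\lambda^2).$$

Therefore

$$\sigma|M|\le(1+\mathcal O(\delta))|z|+\mathcal O(\lambda^2).\tag{11}$$

If $|z|\le1$, then (11) gives $M^2/m=\mathcal O(\delta)(z^2+\lambda^4)$. If $|z|>1$, it gives

$$\frac{M^2}m\le\frac{n|M|}m=4\lambda\sigma|M|=\mathcal O(\delta)|z|.$$

Since $\log\cosh z\ge\frac13\min\{z^2,|z|\}$, in both cases

$$\frac{M^2}m=\mathcal O(\delta)\big(\log\cosh z+\lambda^2\big).\tag{12}$$

Substituting (10)–(12) into (9), we obtain an absolute constant $C$ with

$$\log\frac{p_{\rm NML}(x^n)}{q^*(x^n)}\le\frac{\lambda^2}2+C\delta\lambda^2+(1+C\delta)\lambda|z|-(1-C\delta)\log\cosh z.$$

For $0\le b\le1/2$,

$$\sup_z\,(b|z|-\log\cosh z)=\int_0^b\operatorname{artanh}u\,du=\frac{b^2}2+\mathcal O(b^4).$$

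With $b=\lambda(1+C\delta)/(1-C\delta)$, this shows that the last two terms of the preceding inequality sum to at most $(1+\mathcal O(\delta))\lambda^2/2$. The resulting bound $(1+\mathcal O(\delta))\lambda^2$ holds for every $x^n$. □

By (1) and the theorem of [6] quoted in the introduction, every symmetric Dirichlet mixture has excess regret at least $(1-o(1))n^3/(6m^2)$ for $1\ll n\ll m$. This is true even if its hyperparameter is tuned to $n$. For $\sqrt m\ll n\ll m^{3/4}$, the excess of $q^*$ is smaller by a factor of order at least $n/\sqrt m$.

## 4 Large alphabet coding without a horizon

In this section we review earlier work on unknown horizons. We then reduce the general problem to optimal stopping and use the reduction to prove that Theorem 7 is sharp.

### 4.1 Related work

The impossibility theorem of Watanabe and Roos [16] concerns a fixed alphabet and $n\to\infty$. It does not locate the sample size at which the obstruction first appears on a large alphabet. Bartlett et al. [2] characterize the one-dimensional exponential families in which optimal prediction does not depend on the horizon. Barron, Roos and Watanabe [1] represent NML exactly by signed mixtures, whose weights depend on the horizon.

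Yang and Barron [17] treat large alphabets by Poissonization and tilting. Their code describes the sample size together with the data, at a cost of about $\frac12\log(2\pi n)$. For an unknown sample size they also mix over the tilting parameter. These overheads do not vanish. To our knowledge, $n=o(m^{2/3})$ was the largest range in which a horizonless strategy was known to have vanishing excess regret.

Unknown horizons have also been studied in prediction with expert advice [8]. Harvey, Liaw, Perkins and Randhawa [5] find the optimal anytime constant for two experts. Their adversary ends the game when a random walk reaches a square-root boundary. We borrow this idea in Theorem 10, with a different payoff and boundary, and with the number of repeats as the random walk.

### 4.2 Reduction to a stopping problem

Let $m$ be large and $N\le m^{3/4}$. Let $\xi_0,\dots,\xi_{N-1}$ be independent Bernoulli variables with $\mathbb E\xi_t=4t/m$, and put

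$$S_n=\sum_{t<n}\xi_t,\qquad Z_n=\frac n{4m}(v_n-S_n).$$

Note that $\mathbb ES_n=v_n$.

Under $p_1$, the number of repeats $D_t$ in $X^t$ is a Markov chain. By (6), it increases by one with probability

$$r_t(D_t)=\frac{16t-5D_t}{11t+5s}\le\frac{4t}m,\qquad\text{where }4m\le5s<4m+5.$$

We couple the two processes using independent uniform variables $U_t$ on $[0,1]$. Set $\xi_t=1$ when $U_t\le4t/m$, and let $X_{t+1}$ be a repeat when $U_t\le r_t(D_t)$. Given this decision, draw the symbol from the corresponding conditional distribution of $p_1$, using fresh randomness.

Let $\mathcal F_n$ be generated by $U_0,\dots,U_{n-1}$ and $X^n$. Then Lemma 1 applies with $p=p_1$. The difference $S_n-D_n$ is nonnegative and nondecreasing.

**Lemma 8.** *For large $m$ and $N\le m^{3/4}$, the random variable*

$$R=G(X^N)+\frac Nm(S_N-D_N)+\frac{S_N^2}m+\eta_N$$

*satisfies $\mathbb ER=\mathcal O(\eta_N)$.*

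*Proof.* By (8), the sequence consisting of $k$ copies of a given symbol has probability at most $a_km^{-k}$ under $p_1$. By exchangeability, that symbol has count $k$ in $X^N$ with probability at most $\binom Nka_km^{-k}\le(3eN/m)^k$. Counts below $4$ do not contribute to $G$, so

$$\mathbb EG(X^N)\le m\sum_{k\ge4}(k\log3)\Big(\frac{3eN}m\Big)^k=\mathcal O\!\left(\frac{N^4}{m^3}\right).$$

Next, $4t/m-r_t(D_t)=\mathcal O(t^2/m^2+D_t/m)$ and $\mathbb ED_t\le v_t$. Summing over $t<N$ gives $\mathbb E(S_N-D_N)=\mathcal O(N^3/m^2)$. Finally, $\mathbb ES_N^2\le v_N+v_N^2=\mathcal O(m\eta_N)$. □

We can now describe which excess regrets are attainable simultaneously. The numbers $f_n$ below are arbitrary targets.

**Theorem 9.** *Let $m$ be large, $1\le N\le m^{3/4}$ and $f_1,\dots,f_N\in\mathbb R$. Then*

$$\inf_q\max_{1\le n\le N}\big(\Delta_n(q)-f_n\big)=\max_\tau\mathbb E[Z_\tau-f_\tau]+\mathcal O(\eta_N),$$

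*where $\tau$ ranges over the stopping times of $(S_n)$ with values in $\{1,\dots,N\}$.*

*Proof.* By (7) and the monotonicity of $G(X^n)$, $S_n$ and $S_n-D_n$,

$$\max_{n\le N}\left|\log\frac{p_{\rm NML}(X^n)}{p_1(X^n)}-Z_n\right|=\mathcal O(R).$$

For any $q$ and $\tau$, Lemmas 1 and 8 therefore give

$$\max_{n\le N}\big(\Delta_n(q)-f_n\big)\ge\mathbb E[\Delta_\tau(q)-f_\tau]\ge\mathbb E[Z_\tau-f_\tau]-\mathcal O(\eta_N).$$

This is the lower bound.

For the upper bound, let $C$ be the constant in the error term of (7). For $0\le D\le n-1$, define

$$\varphi_n(D)=\frac n{4m}(v_n-D)+\frac{CD^2}m-f_n.$$

Since $G\ge0$, every $x^n$ with $D$ repeats satisfies

$$\log\frac{p_{\rm NML}(x^n)}{p_1(x^n)}-f_n\le\varphi_n(D)+C\eta_N.\tag{13}$$

Let $V_n$ be the value of optimally stopping the chain $(D_n)$ with reward $\varphi$. That is, $V_N=\varphi_N$ and $V_n=\max\{\varphi_n,J_n\}$, where

$$J_n(D)=(1-r_n(D))V_{n+1}(D)+r_n(D)V_{n+1}(D+1).$$

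We have $\varphi_n(D_n)\le Z_n-f_n+\mathcal O(R)$. The chain $(S_n)$ is Markov with respect to $(\mathcal F_n)$, so stopping times of this larger filtration do not increase the optimal value for the reward $Z_n-f_n$. Hence

$$V_1(0)\le\max_\tau\mathbb E[Z_\tau-f_\tau]+\mathcal O(\eta_N).\tag{14}$$

We next bound the increments of $V_n$. Write $\nabla F(D)=F(D+1)-F(D)$. Then $|\nabla\varphi_n|\le b$ for some $b=\mathcal O(N/m)$, and $b\le1$ for large $m$. Also,

$$\nabla J_n(D)=(1-r_n(D))\nabla V_{n+1}(D)+r_n(D+1)\nabla V_{n+1}(D+1).$$

The two weights are nonnegative. Their sum is at most $1$, because $r_n$ is decreasing. Taking a maximum preserves a common bound on increments, so backward induction gives $|\nabla V_n|\le b$ for all $n$.

Now define a strategy by $q(x_1)=p_1(x_1)=1/m$ and, for $1\le t<N$,

$$q(x_{t+1}\mid x^t)\propto p_1(x_{t+1}\mid x^t)\exp V_{t+1}(D_{t+1}).$$

Later predictions are arbitrary. With $r=r_t(D_t)$ and $h=\nabla V_{t+1}(D_t)$, the logarithm of the normalizer is

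$$V_{t+1}(D_t)+\log\big(1+r(e^h-1)\big)\le V_{t+1}(D_t)+rh+rh^2\le V_t(D_t)+\frac{4t}mb^2.$$

Telescoping shows that, for every $x^n$ with $n\le N$,

$$\log\frac{q(x^n)}{p_1(x^n)}\ge V_n(D_n)-V_1(0)-v_Nb^2\ge\varphi_n(D_n)-V_1(0)-\mathcal O(\eta_N).$$

Subtracting this from (13) gives $\Delta_n(q)-f_n\le V_1(0)+\mathcal O(\eta_N)$. Inequality (14) completes the proof. □

### 4.3 The optimal constant and the thresholds

We first prove the lower bound that matches Theorem 7.

**Theorem 10.** *For every $\varepsilon\in(0,1)$ there are positive constants $K$, $A$, $c$ and $m_0$, depending only on $\varepsilon$, with the following property. If $m\ge m_0$ and $A\sqrt m\le N\le cm^{3/4}$, then every horizonless strategy $q$ satisfies*

$$\Delta_n(q)>(1-\varepsilon)\frac{n^2}{\sqrt{8m^3}}\qquad\text{for some }n\in[N/K,\,N].$$

*Proof.* Take $L$ and $T$ from Lemma 4, and put

$$K=\sqrt L,\qquad \kappa=\mathbb E[\sqrt TB_T-(1-\varepsilon)T]>0.$$

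Let $n_0=N/K$ and $\nu=2n_0^2/m$. Let $\tau$ be the first integer $n\in[n_0,N]$ with $v_n-S_n\le n\sqrt{2/m}$, or $N$ if there is none.

Consider any sequence of pairs $(m,N)$ with $N/\sqrt m\to\infty$ and $N\le m^{3/4}$. For $0\le u\le L$, define

$$Y(u)=\frac{v_n-S_n}{\sqrt\nu},\qquad n=\lfloor n_0\sqrt u\rfloor.$$

The summands of $Y$ are independent, centered and bounded by $\nu^{-1/2}\to0$. The variance of $Y(u)$ is $(1+\mathcal O(N/m))v_n/\nu$, which tends to $u$. By the invariance principle, $Y$ converges weakly to $B$. At $u=(n/n_0)^2$, the stopping condition reads $Y(u)\le\sqrt u$.

Almost surely $B_1\ne1$. When $B_1>1$ and $T<L$, the path stays above the curve $\sqrt u$ before $T$, and it goes strictly below the curve arbitrarily soon after $T$. The latter follows from the strong Markov property and the local law of the iterated logarithm. The stopping rule is therefore continuous at almost every Brownian path, and

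$$\left(\frac{\tau^2}{n_0^2},\ \frac{v_\tau-S_\tau}{\sqrt\nu}\right)\ \longrightarrow\ (T,B_T)\quad\text{in distribution.}$$

The first coordinate is at most $L$. The second has second moment at most $v_N/\nu\le L$. This gives the uniform integrability needed to pass to expectations. Since $n_0\sqrt\nu/(4m)=n_0^2/\sqrt{8m^3}$, we obtain

$$\mathbb E\left[Z_\tau-(1-\varepsilon)\frac{\tau^2}{\sqrt{8m^3}}\right]=(\kappa+o(1))\frac{n_0^2}{\sqrt{8m^3}}.$$

The sequence of pairs was arbitrary. So there is an $A$ such that the factor $\kappa+o(1)$ is at least $\kappa/2$ whenever $A\sqrt m\le N\le m^{3/4}$.

The first part of the proof of Theorem 9 now gives

$$\mathbb E\left[\Delta_\tau(q)-(1-\varepsilon)\frac{\tau^2}{\sqrt{8m^3}}\right]\ge\frac{\kappa}{2K^2}\frac{N^2}{\sqrt{8m^3}}-\mathcal O(\eta_N).$$

For $N\le cm^{3/4}$ we have $\eta_N\le(m^{-1/2}+c^2)N^2/m^{3/2}$. The right-hand side is therefore positive when $c$ is small enough and $m_0$ is large enough. Since $\tau\in[N/K,N]$, the claim follows. □

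Finally, we collect the consequences for the best uniform excess regret $\Delta^*(N)$.

**Theorem 11.**

1. *There is an absolute constant $c>0$ such that, for large $m$ and $3\le N\le cm^{3/4}$,*
$$\Delta^*(N)=\Theta\left(\min\left\{\frac{N^3}{m^2},\ \frac{N^2}{m^{3/2}}\right\}\right).$$
2. *As $m\to\infty$, we have $\Delta^*(N)\to0$ if and only if $N=o(m^{3/4})$.*
3. *As $m\to\infty$ with $3\le N\le m^{3/4}$, we have $\Delta^*(N)/e_N\to1$ if and only if $N=o(\sqrt m)$. Here $e_N=\max_{n\le N}\Delta_n(p_{B,1/3})$.*

*Proof.* The upper bound in part 1 is attained by the better of $p_{B,1/3}$ and $q^*$. The lower bound follows from Theorem 5 and (1) when $N\le\sqrt m/2$. It follows from Theorem 10 with $\varepsilon=1/2$ when $N\ge A\sqrt m$. Between these values both expressions have order $m^{-1/2}$, so the monotonicity of $\Delta^*$ suffices.

Part 2 follows from part 1 and monotonicity, since $\Delta^*(\lfloor cm^{3/4}\rfloor)$ is bounded away from zero.

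In part 3, sufficiency follows from Theorem 5. For necessity, suppose that $N\ge c_1\sqrt m$ along a subsequence, with $c_1>0$. The conditional mean of $Z_{t+1}-Z_t$ is $(v_t-S_t)/(4m)$. So every stopping time $\tau\le N$ satisfies

$$\mathbb EZ_\tau=\frac1{4m}\,\mathbb E\sum_{t<\tau}(v_t-S_t)\le\frac1{4m}\sum_{t<N}\mathbb E(v_t-S_t)^+.$$

If $v_t\le1$, the summand equals $v_t\,\mathbb P(S_t=0)\le v_te^{-v_t}$. If $v_t>1$, it equals $\frac12\mathbb E|S_t-v_t|\le\frac12\sqrt{v_t}\le v_t/2$.

For $t\ge N/2$, the values $v_t$ are bounded away from zero. These indices eventually account for at least half of $\sum_{t<N}v_t$. Hence there is a $\rho>0$, depending only on $c_1$, such that

$$\max_\tau\mathbb EZ_\tau\le\frac{1-\rho}{4m}\sum_{t<N}v_t=(1-\rho+o(1))\,e_N,$$

where the last step uses (1). Also $\eta_N/e_N=\mathcal O(1/N+N/m)\to0$. Theorem 9 with $f=0$ now gives $\limsup\Delta^*(N)/e_N\le1-\rho$ along the subsequence. □

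## 5 Discussion

The hyperparameter $1/3$ was found in [6] by optimizing within a one-parameter family. Theorem 5 shows that its optimality extends to all horizonless strategies, in the Pareto sense for $n\le m+1$ and to leading order for $n=o(\sqrt m)$. Once repeats become common, their number fluctuates enough to be exploited, and the attainable order changes.

| Sample sizes $n\le N$ | Largest excess of the 1/3-mixture | Best possible, $\Delta^*(N)$ |
|---|---|---|
| $1\ll N\ll\sqrt m$ | $\sim N^3/(6m^2)$ | $\sim N^3/(6m^2)$ |
| $\sqrt m\ll N\ll m^{3/4}$ | $\sim N^3/(6m^2)$ | $\Theta(N^2/m^{3/2})$ |
| Condition for vanishing excess | $N=o(m^{2/3})$ | $N=o(m^{3/4})$ |

These differences are small compared to the minimax regret itself, which is about $n\log(m/n)$. They decide when a horizonless code-length can replace the NML code-length with only $o(1)$ additional regret. We have not evaluated $q^*$ numerically, and the constants in the error terms have not been optimized.

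Two questions remain. First, the constant $1/\sqrt8$ is sharp for bounds proportional to $n^2$, but for $\sqrt m\ll N\ll m^{3/4}$ we know the leading constant of $\Delta^*(N)$ only through the stopping problem of Theorem 9. Second, the strategy constructed in that theorem need not be exchangeable, and we do not know which of the attainable sequences of excess regrets can be attained by Bayes mixtures.
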